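# Matrix Factorization Clustering of Curved Manifolds: The Square Is the Only Consistent Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix Factorization based Clustering (MFC) builds its adjacency matrix from the projector onto the row space of the data. Its existing analysis concerns linear manifolds and bounds the $\ell_p$ mass of the false connections. This paper asks whether minimizing that mass recovers the clusters when the manifolds are curved and MFC is run on monomials of large degree $t$. We consider compact $k$-dimensional manifolds that lie on distinct irreducible varieties and may cross or touch in any way. The answer is yes for $p=2$, and in general it is no for every other $p\ge1$. The positive result rests on a sharp isoperimetric inequality: separating the manifolds costs $O(t^{k-1})$, while every cut that splits a manifold in fixed proportions costs at least a multiple of $t^{k-1}\log t$. This gap yields a polynomial-time guarantee. Spectral clustering succeeds when the varieties meet in codimension at least two, and it can fail in codimension one.

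## I. Introduction

Rahmani [1] showed that MFC tolerates large intersections between linear manifolds. His criterion compares the $\ell_p$ mass of the true connections with that of the false ones. It shows that the true partition is good, but it leaves open whether some other partition is better.

This question becomes essential for curved manifolds. MFC extends to them by replacing its optimal linear directions with optimal polynomials. The resulting graph mostly links nearby points, so slicing through a manifold may be as cheap as pulling two manifolds apart. We show that the exponent $p$ decides the outcome.

**Summary of contributions:**

- We prove a lower bound on every cut of the squared MFC graph. It needs no condition on the intersection angles, and its order is attained by hyperplane cuts.
- We show that $p=2$ is the only exponent $p\ge 1$ for which the cheapest balanced partition always converges to the true one.
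- We give a polynomial-time guarantee for random samples, and we find the codimension of intersection at which spectral clustering stops being reliable.

### A. Notation and Definitions

On a manifold $X$, integrals and the norm $\|\cdot\|$ of $L^2(X)$ refer to Riemannian volume, and $\nabla$ is the tangential gradient. The symbol $|\cdot|$ denotes length, volume or cardinality. The space $V_t=V_t(X)$ consists of the real polynomials of degree at most $t$, restricted to $X$, with $V_t=\{0\}$ for $t<0$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the manifolds and on the parameter $\Lambda$ below.

### B. Data Model

**Data Model 1.** Let $Z_1,\dots,Z_m\subset\mathbb R^M$, $m\ge2$, be distinct irreducible real algebraic sets of dimension $k\ge1$. The manifold $X_i$ is a compact connected component of the nonsingular locus of $Z_i$.

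The $N=mn$ data points are split into unknown clusters $I_1,\dots,I_m$ of size $n$, with $x_j\in X_i$ for $j\in I_i$. Each $X_i$ has a measurable partition into cells $\{C_j\}_{j\in I_i}$ such that
$$C_j\subset B(x_j,\eta),\qquad \frac1{\Lambda n}\le|C_j|\le\frac\Lambda n .$$

We write $s$ for the largest dimension of a pairwise intersection of the complex projective closures of the $Z_i$, with $s=-1$ if they are disjoint. Always $s\le k-1$. The normalized data of [1] lie on spheres, which are manifolds of this kind.

A degree $t$ is *admissible* if $t_0\le t\le c_0/\eta$, where the constant $t_0$ is sufficiently large and $c_0$ is sufficiently small. Evenly spread samples therefore need only $n\asymp t^k$ points, which is the order of $\dim V_t$.

> **Algorithm 1: The MFC graph of degree $t$**
>
> **Input.** The points $x_1,\dots,x_N$ and a degree $t$.
>
> **1.** Form $\mathbf D_t$, whose $j$th column lists the monomials of degree at most $t$ at $x_j$.
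>
> **2.** Compute the right singular vectors $\mathbf V$ of $\mathbf D_t$ with nonzero singular values, and set $P=\mathbf V\mathbf V^T$.
>
> **Output.** The adjacency matrix $|P|$.

By [1, Lemma 1], the numbers $P_{jl}/P_{jj}$ are the values $q(x_l)$ of a polynomial that minimizes $\sum_l q(x_l)^2$ subject to $q(x_j)=1$. We do not normalize the columns of $\mathbf D_t$ or sparsify the graph.

## II. Related Work

Costeira and Kanade [2] segmented independent subspaces using the squared entries of $P$, and other entrywise powers were used in [3]. Optimal directions for intersecting subspaces were analyzed in [1], [4]. Polynomial lifting is a standard device in clustering [5], [6].

Graph-based guarantees for intersecting curved manifolds use local geometry, such as tangent planes or turning angles [7]–[11]. The results in [7]–[10] assume a positive angle of intersection. They allow non-algebraic manifolds, whereas we assume algebraicity and allow tangencies of any order.

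The matrix $P$ is an empirical Christoffel–Darboux kernel [12]. A cut of its entrywise square is the variance of a point count in a determinantal process. Growth of order $t^{k-1}\log t$ for such variances is known for Fourier projections [13], [14], the sphere [15] and Schrödinger operators [16]. Those results concern a fixed set and use detailed knowledge of the kernel. We need a lower bound that holds simultaneously for all subsets of a sample from an arbitrary algebraic manifold. In that generality, [17] gives weak asymptotics for the diagonal of the kernel. Two-sided bounds and sampling inequalities are proved in [18], where pointwise convergence is conjectured. The appendix proves the pointwise estimate that our argument requires.

Our lower bound adapts the commutator form of the Mermin–Wagner argument, as in [19], to polynomial vector fields. Describing the limiting diagonal by a convex body of gradients is an idea of Bedford–Taylor and Baran [20], [21]. The passage from functions to sets uses the Modica–Mortola argument [22].

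## III. Analyzing an Adjacency Matrix Through Its Cuts

Requirement 1 of [1] asks, for a parameter $\kappa>1$ and each $j\in I_i$, that
$$\frac{\kappa}{m-1}\sum_{l\notin I_i}|P_{jl}|^p<\sum_{l\in I_i}|P_{jl}|^p.\tag{1}$$
To compare partitions, define for a set $E$ of indices
$$\operatorname{cut}_p(E)=\sum_{j\in E,\,l\notin E}|P_{jl}|^p,\qquad
\operatorname{err}(E)=\frac1N\sum_{i}\min\big(|E\cap I_i|,\,|I_i\setminus E|\big).$$
Thus $\operatorname{err}(E)$ is the relative distance from $E$ to the nearest union of clusters.

**Definition 1.** A partition into $m$ sets of size $n$ is *$p$-optimal* if it minimizes the sum of $\operatorname{cut}_p$ over its parts. The exponent $p$ is *consistent* if, for every choice of manifolds and $\Lambda$, the fraction of points misclassified by any $p$-optimal partition tends to zero as $t\to\infty$, uniformly over the samples for which $t$ is admissible.

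Equivalently, a $p$-optimal partition permits the largest $\kappa$ when (1) is summed over all columns.

## IV. Theoretical Studies

Throughout this section, Data Model 1 holds and $t$ is admissible. The proofs are in the appendix.

### A. The Weight of the False Connections

**Lemma 1.** *We have $\sum_i\operatorname{cut}_2(I_i)\le Ct^s$. Inequality (1) with $p=2$ holds for all but a fraction $C\kappa t^{s-k}$ of the points.*

The first bound is a count of dimensions, so angles play no role in it.

### B. An Isoperimetric Inequality for MFC

**Theorem 2.** *For every set $E$, with $y=t\operatorname{err}(E)^{1/k}$,*
$$\operatorname{cut}_2(E)\ \ge\ c\,y^{k-1}\log(1+y)-Ct^s\ \ge\ c\operatorname{err}(E)\,t^{k-1}\log t-Ct^s.\tag{2}$$
*Conversely, let $h$ be an affine function for which $0$ is a regular value on every $X_i$. Then $E=\{j:h(x_j)>0\}$ satisfies $\operatorname{cut}_2(E)\le C_h\,t^{k-1}\log t$.*

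Edges of length $O(1/t)$ give a hyperplane cut a weight of order $t^{k-1}$, which is no more than the false connections can weigh. The decisive logarithm comes from the weak, long edges.

### C. Comparison with the Other Exponents

**Theorem 3.** *An exponent $p\in[1,\infty)$ is consistent if and only if $p=2$. More precisely:*

*(a) Every $2$-optimal partition misclassifies a fraction at most $C/t$ if $k=1$, and at most $C(\log t)^{-k/(k-1)}$ if $k\ge2$.*

*(b) For each $p\ge1$ with $p\ne2$, there are two curves and a $\delta>0$ with the following property. For all large $t$ and all even $n\ge n_0(t)$, there is a sample on which every $p$-optimal partition misclassifies more than $\delta n$ points.*

The two failures have different causes. For $p>2$, short edges dominate, and many crossings make the true cut expensive. For $p<2$, long edges dominate. Our example then consists of two disjoint curves whose complex closures meet at infinity.

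### D. Probabilistic Guarantees

Optimal cuts are hard to compute in general. However, they can be approximated within a factor $O(\sqrt{\log N})$ [23], which is smaller than the gap in (2).

**Theorem 4.** *Suppose each cluster is drawn independently from a fixed density on $X_i$ that is bounded above and away from zero, and let $t=\lfloor n^{1/(k+1)}\rfloor$. Given $P$ and $m$, a randomized polynomial-time algorithm misclassifies a fraction $O(1/\sqrt{\log n})$ of the points, with probability tending to one.*

### E. With Spectral Clustering

Let $\mathbf L$ be the unnormalized Laplacian of the graph with weights $P_{jl}^2$.

**Theorem 5.** *(a) Suppose $s\le k-2$. The projector onto the bottom $m$ eigenvectors of $\mathbf L$ is within $Ct^{-\gamma}$, in spectral norm, of the projector onto the span of the cluster indicators. Here $\gamma=1/(40k(k+1))$.*

*(b) For every $k$, there are two disjoint manifolds with $s=k-1$ and arbitrarily dense samples with the following property. The points can be paired across the two clusters so that the bottom two eigenvectors of $\mathbf L$ are constant on each pair.*

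In case (b), any rule that sees only the spectral embedding misclassifies half of the points. Theorem 3(a) still applies to the same graph.

**Remark 1.** These results are asymptotic and concern noiseless data. Such data can also be separated by interpolating the varieties. The theorems describe what the MFC graph alone determines, and we make no claim about noise.

## Conclusion

On a union of algebraic manifolds, the squared MFC graph has no cheap cuts except those close to unions of clusters. Its margin is a logarithm of the degree. That margin is sufficient for semidefinite cut algorithms but not always for eigenvectors, and it can be lost under any other power $p\ge1$ of the adjacency matrix.

## References

[1] M. Rahmani, "Provable clustering of a union of linear manifolds using optimal directions," arXiv:2201.02745, 2022.

[2] J. Costeira and T. Kanade, "A multibody factorization method for independently moving objects," *Int. J. Comput. Vis.* 29, 1998.

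[3] P. Ji, M. Salzmann and H. Li, "Shape interaction matrix revisited and robustified," *ICCV*, 2015.

[4] W. Li, M. Rahmani and P. Li, "Provable data clustering via innovation search," arXiv:2108.06888.

[5] R. Vidal, Y. Ma and S. Sastry, "Generalized principal component analysis," *IEEE TPAMI* 27, 2005.

[6] G. Chen, S. Atev and G. Lerman, "Kernel spectral curvature clustering," arXiv:0909.1605.

[7] E. Arias-Castro, G. Chen and G. Lerman, "Spectral clustering based on local linear approximations," arXiv:1001.1323.

[8] E. Arias-Castro, G. Lerman and T. Zhang, "Spectral clustering based on local PCA," arXiv:1301.2007.

[9] N. García Trillos, P. He and C. Li, "Large sample spectral analysis of graph-based multi-manifold clustering," arXiv:2107.13610.

[10] H. Chen, A. Little and A. Narayan, "Robust multi-manifold clustering via simplex paths," arXiv:2507.10710.

[11] H. Chen and C. Li, "Minimax rates and improved spectral convergence for multi-manifold clustering," arXiv:2610.15892.

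[12] E. Pauwels, M. Putinar and J.-B. Lasserre, "Data analysis from empirical moments and the Christoffel function," *Found. Comput. Math.* 21, 2021.

[13] H. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *J. Math. Anal. Appl.* 77, 1980.

[14] H. Leschke, A. Sobolev and W. Spitzer, "Scaling of Rényi entanglement entropies of the free Fermi-gas ground state: a rigorous proof," *Phys. Rev. Lett.* 112, 2014.

[15] M. Levi, J. Marzo and J. Ortega-Cerdà, "Linear statistics of determinantal point processes and norm representations," *IMRN*, 2024.

[16] A. Deleporte and G. Lambert, "Widom's conjecture: variance asymptotics and entropy bounds for counting statistics of free fermions," preprint, 2024.

[17] R. Berman, S. Boucksom and D. Witt Nyström, "Fekete points and convergence towards equilibrium measures on complex manifolds," *Acta Math.* 207, 2011.

[18] R. Berman and J. Ortega-Cerdà, "Sampling of real multivariate polynomials and pluripotential theory," arXiv:1509.00956.

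[19] L. Pitaevskii and S. Stringari, "Uncertainty principle, quantum fluctuations, and broken symmetries," *J. Low Temp. Phys.* 85, 1991.

[20] E. Bedford and B. A. Taylor, "The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$," *Trans. AMS* 294, 1986.

[21] M. Baran, "Complex equilibrium measure and Bernstein type theorems for compact sets in $\mathbb R^n$," *Proc. AMS* 123, 1995.

[22] L. Modica and S. Mortola, "Un esempio di $\Gamma$-convergenza," *Boll. Un. Mat. Ital. B* 14, 1977.

[23] S. Arora, S. Rao and U. Vazirani, "Expander flows, geometric embeddings and graph partitioning," *J. ACM* 56, 2009.

[24] L. Bos, N. Levenberg, P. Milman and B. A. Taylor, "Tangential Markov inequalities characterize algebraic submanifolds of $\mathbb R^N$," *Indiana Univ. Math. J.* 44, 1995.

## Appendix A. Proofs of the Main Results

Let $U$ be a finite-dimensional subspace of an $L^2$ space, with projector $P_U$ and kernel $K$. Identifying $f$ with multiplication by $f$, put
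$$\mathcal E_U(f)=\|(I-P_U)fP_U\|_{\rm HS}^2=\tfrac12\|[P_U,f]\|_{\rm HS}^2=\tfrac12\iint(f(x)-f(y))^2K(x,y)^2.\tag{3}$$
Then $\mathcal E_U^{1/2}$ is a seminorm, and $\mathcal E_U(f)\le\int f(x)^2K(x,x)$.

On the sample, we use the measure $\nu$ that gives mass $1/n$ to each index. Let $W$ be the row space of $\mathbf D_t$. Let $W_0\supset W$ be the space obtained by allowing a different polynomial on each cluster. The kernel of $W$ is $nP_{jl}$, so $\mathcal E_W(f)=f^T\mathbf Lf$ and $\mathcal E_W(1_E)=\operatorname{cut}_2(E)$.

On one manifold $X=X_i$, write $\mathcal E_t=\mathcal E_{V_t}$. For $f$ on the sample, $\tilde f$ is the function on $X$ equal to $f_j$ on $C_j$. We write $\hat f_\lambda$ for coefficients in an orthonormal eigenbasis of $-\Delta$, whose eigenvalues are $\lambda^2$. Finally, set
$$\mathcal K(f,\ell)=\min_g\big(\|f-g\|^2+\ell^{-2}\|\nabla g\|^2\big)=\sum_\lambda\frac{\lambda^2}{\ell^2+\lambda^2}\hat f_\lambda^2,\qquad \epsilon=\frac1{10(k+1)},\quad L=t^{1-\epsilon}.$$
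The next two lemmas are proved in Appendix B.

**Lemma 6.** *The restriction of $V_t(X_i)$ to its cluster is injective, and $nP_{jj}\asymp t^k$. For every $f$ on the sample, on each $X_i$,*
$$\mathcal E_W(f)\ge ct^k\mathcal K(\tilde f,t),\qquad \mathcal E_{W_0}(f)\ge c\,\mathcal E_t(\tilde f).$$

**Lemma 7.** *For $t\ge t_0$ and $f\in L^2(X)$,*
$$\mathcal E_t(f)\ge ct^{k-1}\sum_\lambda\min(\lambda^2/L,\ \lambda,\ t)\,\hat f_\lambda^2 .$$

**Proof of Lemma 1**

Let $\mathfrak a_i\subset\mathcal R=\mathbb R[x_0,\dots,x_M]$ be the homogenized ideal of $Z_i$. Each $X_i$ is Zariski dense in $Z_i$. Lemma 6 and the exact sequence
$$0\to \mathcal R/(\mathfrak a\cap\mathfrak b)\to \mathcal R/\mathfrak a\oplus \mathcal R/\mathfrak b\to \mathcal R/(\mathfrak a+\mathfrak b)\to0$$
give
$$s_t:=\dim W_0-\dim W=\sum_{i\ge2}\dim\Big(\mathcal R\big/\big(\mathfrak a_i+\textstyle\bigcap_{l<i}\mathfrak a_l\big)\Big)_t\le Ct^s.$$
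The last step is Hilbert's theorem on the growth of graded pieces.

The projector onto $W_0$ is block diagonal and equals $P+R$, where $R$ is a projector of rank $s_t$. Hence $\sum_i\operatorname{cut}_2(I_i)\le\|R\|_{\rm HS}^2=s_t$.

Column $j$ has total squared mass $P_{jj}\ge ct^k/n$. If it violates (1), its false connections weigh at least $P_{jj}/(1+\kappa)$. So at most $C\kappa n\,t^{s-k}$ columns violate (1). ∎

The same decomposition and (3) give
$$\mathcal E_{W_0}(f)\le2\mathcal E_W(f)+2s_t\|f\|_\infty^2.\tag{4}$$

**Proof of Theorem 2**

Let $F\subset X$ have volume $0<v\le|X|/2$. We claim that
$$\ell\,\mathcal K(1_F,\ell)\ge c\min(\ell v,\ v^{1-1/k}).\tag{5}$$
Let $g$ attain the minimum defining $\mathcal K$. The claim is clear if $\|1_F-g\|^2\ge v/18$. Otherwise, each set $\{g>a\}$ with $a\in[\frac13,\frac23]$ differs from $F$ by volume at most $v/2$. By the isoperimetric inequality on the connected manifold $X$, its perimeter is at least $cv^{1-1/k}$. The coarea formula then gives
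$$\ell\,\mathcal K(1_F,\ell)\ge2\int|1_F-g|\,|\nabla g|\ge cv^{1-1/k}.$$

Let $\ell$ run over the numbers $t,t/2,t/4,\dots$ that are at least $L$. We have
$$\sum_\ell\frac{\ell\lambda^2}{\ell^2+\lambda^2}\le C\min(\lambda^2/L,\lambda,t).$$
With $z=tv^{1/k}\le Ct$, Lemma 7 and (5) therefore yield
$$\mathcal E_t(1_F)\ge cz^{k-1}\sum_{0\le j\le\epsilon\log_2t}\min(2^{-j}z,1)\ge cz^{k-1}\log(1+z).$$

Given $E$, some cluster has at least $n\operatorname{err}(E)$ points on each side of the cut. The cells of either side have volume at least $\operatorname{err}(E)/\Lambda$. Lemma 6 and (4) now give the first inequality in (2). The second holds because $y\le t$ and $\log(1+y)/y$ is decreasing.

For the converse, $(I-P)hP$ vanishes on polynomials of degree at most $t-1$. By Lemma 6 and the Hilbert polynomial of the union, $[P,h]$ has rank at most $Ct^{k-1}$. For $u>0$, the commutator $[P,(h-iu)^{-1}]$ has the same rank, and its norm is at most $C_h\min(u^{-1},u^{-2})$. Put
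$$f=\frac2\pi\arctan(th)=\frac2\pi\int_{1/t}^\infty\operatorname{Re}\,(h-iu)^{-1}\,du.$$
Then $[P,f]$ has trace norm at most $C_ht^{k-1}\log t$ and spectral norm at most $2$. Thus $\mathcal E_W(f)\le C_ht^{k-1}\log t$.

Finally, $f$ differs from $2\cdot1_E-1$ by at most $C/(1+t|h|)$. Since $0$ is a regular value and $\eta\le c_0/t$, the difference has squared $\nu$-norm at most $C_h/t$. Its energy is therefore at most $C_ht^{k-1}$. ∎

**Proof of Theorem 3**

(a) By Lemma 1 and (2), each part of a $2$-optimal partition satisfies $y^{k-1}\log(1+y)\le Ct^{k-1}$. If $k=1$, then $y\le C$. If $k\ge2$, then either $y\le\sqrt t$ or $y^{k-1}\le Ct^{k-1}/\log t$. This bounds $\operatorname{err}=(y/t)^k$ as stated. Each part has size $n$, so it is close to a single cluster, and different parts are close to different clusters.

(b) Fix a large integer $a$, and let $h=1$ or $h=\sin a\theta$. Define
$$X_\pm=\{(\cos\theta,\sin\theta,\dots,\cos a\theta,\sin a\theta,\pm h(\theta))\}.$$
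These curves are graphs of polynomial maps over the circle. Sample both at the same $n$ equally spaced angles, and call the clusters $I_\pm$.

Let $T=at$, and let $\mathcal T_T$ be the trigonometric polynomials of degree at most $T$. Their kernel for $d\theta/2\pi$ is the Dirichlet kernel $D(\theta-\theta')$. If $\sigma=\pm1$ labels the curve, then
$$W=\mathcal T_T\oplus\sigma h\,\mathcal T_{T-a}.$$
Let $G$ be the kernel of $\mathcal T_T\ominus h\mathcal T_{T-a}$. For $n>2T$, the entries of $2nP$ are $2D-G$ within a curve and $G$ between the curves.

Put $Q(E)=(2n)^pn^{-2}\operatorname{cut}_p(E)$. Let $E_1$ consist of the points of both curves with angle in $H=[\frac\pi{2a},\frac\pi{2a}+\pi)$. As $n\to\infty$,
$$Q(E_1)\to\frac1{2\pi^2}\iint_{H\times H^c}\big(|2D-G|^p+|G|^p\big).$$
It suffices to show that $Q(E)>Q(E_1)$ whenever $|E\triangle I_+|\le\delta n$. Below, the constants $c_p,C_p$ depend only on $p$. We choose $a$, $\delta$, $t$ and $n$ in that order.

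*Case $1\le p<2$.* Take $h=1$. With $u=\theta-\theta'\in[-\pi,\pi]$,
$$G=2\cos\big((T-\tfrac{a-1}2)u\big)\frac{\sin(au/2)}{\sin(u/2)}.$$
Both $|D|$ and $|G|$ are at most $2\pi/|u|$, so $Q(E_1)\le C_p$.

The last factor of $G$ has $L^1$ norm of order $\log a$. Averaging the rapidly oscillating cosine and applying Jensen's inequality gives $Q(I_+)\ge c_p\log a$ for large $t$ and $n$. Since $|G|\le2a$,
$$Q(E)\ge c_p\log a-\delta(2a)^p.$$
This exceeds $C_p$ when $a$ is large and $\delta$ is small.

*Case $p>2$.* Take $h=\sin a\theta$, with zeros $\theta_1,\dots,\theta_{2a}$. The space $h\mathcal T_{T-a}$ consists of the elements of $\mathcal T_T$ that vanish at these zeros. Hence
$$G(\theta,\theta')=\sum_{i,l}(\Gamma^{-1})_{il}\,D(\theta-\theta_i)D(\theta'-\theta_l),\qquad \Gamma_{il}=D(\theta_i-\theta_l).$$
Since $\Gamma=(2T+1)I+O_a(1)$, the entries of $\Gamma^{-1}$ are $O(T^{-1})$ on the diagonal and $O_a(T^{-2})$ off it. On $H\times H^c$, each zero is at distance at least $\pi/2a$ from $\theta$ or from $\theta'$. So $G=O_a(1)$ there, and
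$$Q(E_1)\le C_pT^{p-2}+O_{a,p}(1).$$

The kernels $2D-G$ and $G$ are bounded by $2(2T+1)$. The first is at least $2T+1$ on the diagonal, and $G(\theta_i,\theta_i)=2T+1$. Bernstein's inequality gives an absolute constant $c_2$ such that:

- $2D-G\ge T$ whenever $|\theta-\theta'|\le c_2/T$;
- $G\ge T$ whenever both angles are within $c_2/T$ of the same zero.

On both curves, divide the window $|\theta-\theta_i|<\pi/2a$ into arcs of length between $c_2/4T$ and $c_2/2T$. Join consecutive arcs, and also join the two arcs that contain $\theta_i$. The resulting graph is connected.

If $\delta<1/(10a)$, some arc has most of its points in $E$ and some arc has most of them outside $E$. So there are two joined arcs, one at least half inside $E$ and the other at least half outside. They contribute at least $c_pT^{p-2}$ to $Q(E)$. The $2a$ windows are disjoint, so $Q(E)\ge c_p\,a\,T^{p-2}$. This exceeds $Q(E_1)$ for large $a$ and $t$. ∎

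**Proof of Theorem 4**

Take $\eta=C(\log n/n)^{1/k}$. The Voronoi regions of a maximal $\eta/2$-separated subset of $X_i$ have diameter at most $\eta$ and volume of order $\eta^k$. By Chernoff's bound, with probability $1-o(1)$ every region contains order $n\eta^k$ points. Dividing each region equally among its points verifies Data Model 1, and $t$ is admissible for large $n$.

We use the following result of [23]. There are an absolute constant $\alpha>0$ and a randomized polynomial-time algorithm that, with high probability, cuts a weighted graph on $N$ vertices into sides of size at least $\alpha N$. The weight of this cut is $O(\sqrt{\log N})$ times the least weight of a cut with both sides of size at least $N/4$.

Start with the whole graph, with weights $P_{jl}^2$. While some part has more than $3n/2$ points, split it with this algorithm.

Suppose at most $m-1$ splits have been made, each of weight at most $Ct^{k-1}\sqrt{\log N}$. By (2), every part has $\operatorname{err}\le C/\sqrt{\log n}$. Every part also has at least $\alpha^mN$ points. So the parts are close to disjoint nonempty unions of clusters.

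A part with more than $3n/2$ points is close to a union of $a\ge2$ clusters. If such a part exists, there are fewer than $m$ parts. Intersecting it with $\lfloor a/2\rfloor$ of its clusters gives a $1/4$-balanced cut of weight at most $Ct^{k-1}$, by Lemma 1. The next split therefore preserves the hypothesis. The procedure ends with $m$ parts, each within $CN/\sqrt{\log n}$ points of a cluster. ∎

**Proof of Theorem 5**

(a) Put $B=t^\gamma$, so that $B^{2k}=t^{\epsilon/2}$. Suppose $\|f\|_\nu=1$ and $\mathcal E_W(f)\le B^2t^{k-2}$.

On each $X_i$, let $g$ be the part of $\tilde f$ with frequencies $\lambda\le B^2$. Lemma 6 gives $\|\tilde f-g\|\le C/B$. The standard bound on the spectral function of $\Delta$ gives $\|g\|_\infty\le CB^k$. Clip $f$ at this level to obtain $f'$. Then $\|f-f'\|_\nu\le C/B$, and $\mathcal E_W(f')\le\mathcal E_W(f)$ by (3).

Let $\mathcal I$ be the span of the cluster indicators. Lemma 6, Lemma 7 and (4) give
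$$c\,t^{k-2+\epsilon}\operatorname{dist}_\nu(f',\mathcal I)^2\le\mathcal E_{W_0}(f')\le CB^{2k}t^{k-2}.$$
Hence $\operatorname{dist}_\nu(f,\mathcal I)<1$ for large $t$, so $f$ is not orthogonal to $\mathcal I$. By the min–max principle, the $(m+1)$st eigenvalue of $n\mathbf L$ is at least $B^2t^{k-2}$.

Each cluster indicator has unit $\nu$-norm and energy at most $Ct^{k-2}$. Its component outside the bottom $m$ eigenvectors therefore has norm at most $C/B$. Both spaces have dimension $m$, and the claim follows.

(b) For $\theta\in(\mathbb R/2\pi\mathbb Z)^k$, let $\Psi(\theta)$ list $\cos(j\cdot\theta)$ and $\sin(j\cdot\theta)$ for all $j\in\mathbb Z^k$ with $\|j\|_\infty\le2$. Take $X_\sigma=\{(\Psi(\theta),\sigma)\}$ for $\sigma=\pm1$, sampled on the same fine grid.

The sample is a finite abelian group. The complexification of $W$ is spanned by the characters $e^{ij\cdot\theta}$ with $\|j\|_\infty\le2t$ and $\sigma e^{ij\cdot\theta}$ with $\|j\|_\infty\le2t-2$. Every character $\chi$ is thus an eigenvector of $N\mathbf L$. By (3), its eigenvalue is the number of characters in $W$ that multiplication by $\chi$ moves out of $W$.

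Put $A=4t+1$. For $\chi=e^{i\theta_1}$, this number is at most $2A^{k-1}$. For every $\chi$ containing the factor $\sigma$, it is at least $A^k-(A-4)^k\ge4A^{k-1}$. So the bottom two eigenvectors do not depend on $\sigma$. Finally, $s_t=A^k-(A-4)^k$ forces $s=k-1$. ∎

## Appendix B. Proofs of the Intermediate Results

We first collect four facts about a fixed manifold $X=X_i$. Let $K_t$ be the kernel of $V_t$, and put $\rho_t(x)=K_t(x,x)$. This is the maximum of $|q(x)|^2/\|q\|^2$ over real or complex polynomials of degree at most $t$.

*Bernstein's inequality.* By [24], a smooth compact manifold without boundary that lies in an algebraic set of the same dimension satisfies
$$\|\nabla q\|_\infty\le Ct\|q\|_\infty\qquad(q\in V_t).\tag{6}$$
Integrating near a maximum of $|q|$ gives $\|q\|_\infty\le Ct^{k/2}\|q\|$, that is, $\rho_t\le Ct^k$.

*Peak polynomials.* Let $R_0$ be the diameter of $\bigcup_iX_i$. With $T_j$ the Chebyshev polynomial, put
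$$u_t(z)=\Big(\frac{T_j(|z|/R_0)}{j|z|/R_0}\Big)^{2k+4},$$
where $j$ is the largest odd integer for which this polynomial has degree at most $t$. Then $u_t(0)=1$, $u_t\ge\frac12$ for $|z|\le c/t$, and
$$0\le u_t(z)\le\min\big(1,\ C(1+t|z|)^{-k-3}\big)\qquad(|z|\le R_0).\tag{7}$$
Testing with $u_t(\cdot-x)$ gives $\rho_t\ge ct^k$. Applying (6) and the bound on $\rho_t$ to $q\,u_t(\cdot-y)$ gives, for $q\in V_{3t}$,
$$q(y)^2+t^{-2}|\nabla q(y)|^2\le Ct^k\int q(z)^2(1+t|z-y|)^{-k-3}dz.\tag{8}$$
In particular, $\|\nabla q\|\le Ct\|q\|$.

*Approximation.* For $\ell\ge1$,
$$\operatorname{dist}(g,V_\ell)\le\frac C\ell\|\nabla g\|,\qquad
\mathcal K(f,\ell)\le C\ell^k\iint_{|x-y|\le1/\ell}(f(x)-f(y))^2.\tag{9}$$
The second bound is the usual estimate for a smooth local average of $f$. For the first, subtract the mean of $g$. Note that $\int_Xu_\ell(x-y)\,dy=m_\ell(1+O(1/\ell))$, with $m_\ell\asymp\ell^{-k}$ independent of $x$. Approximate $g$ by the polynomial $m_\ell^{-1}\int u_\ell(\cdot-y)g(y)\,dy$. The error is bounded using (7), Poincaré's inequality, and the estimate $\iint_{|x-y|\le r}(g(x)-g(y))^2\le Cr^{k+2}\|\nabla g\|^2$ at dyadic values of $r$.

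*Polynomial vector fields.* Let $\Pi(x)$ be the projector onto $T_xX$, and let $Y(x)$ be the Jacobian of a set of generators of the ideal of $Z_i$. On $X$, write $\det(zI+Y^TY)=z^k\chi(z)$. Then $J=\chi(0)$ is a polynomial that is positive on $X$, and $\Xi=\chi(-Y^TY)=J\Pi$ is a polynomial matrix.

Let $\nabla_a$ be the $a$th ambient coordinate of $\nabla$, and put $A_a=J^2\nabla_a$. Its adjoint is
$$A_a^*=-A_a-J\nabla_aJ-\sum_bJ\nabla_b\Xi_{ba}.$$
Hence there is a constant $d$ such that $J\nabla_a$, $A_a$ and $A_a^*$ all map $V_t$ into $V_{t+d}$.

**Proof of Lemma 6**

Let $q\in V_{2t}$, and let $\tilde q$ be the piecewise constant extension of its sample values. Apply (8) to the coordinates of $J\nabla q$. Its right side changes by a bounded factor when $y$ moves by $O(1/t)$. The mean value theorem and integration therefore give
$$\|q-\tilde q\|\le C\eta\|\nabla q\|\le Cc_0\|q\|.\tag{10}$$
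For small $c_0$, the volume norm and the sample norm on $X_i$ are thus equivalent on $V_{2t}$. This proves injectivity.

Let $K$ be the kernel of $W$ or of $W_0$. Norm equivalence gives $|K(x_j,\cdot)|\le Ct^k$ on each manifold. Testing with $u_t(\cdot-x_j)$ gives $K(x_j,x_j)\ge ct^k$. By (6), $K(x_j,x_l)\ge ct^k$ for points of one cluster within distance $c_1/t$, where $c_1$ does not depend on $c_0$. Take $c_0\le c_1/4$. Then (3) and (9) bound the energy within each cluster from below by $ct^k\mathcal K(\tilde f,t)$. This proves the first inequality.

Let $\mathcal E'$ be the summand of $\mathcal E_{W_0}$ that belongs to $X_i$. Let $g$ attain $\mathcal K(\tilde f,t)$, and let $q$ be its projection onto $V_t$. By (9), $\|g-q\|\le C\|\nabla g\|/t$. Bernstein's inequality for $J\nabla q$ gives $\|\Delta q\|\le Ct\|\nabla q\|$. The identity
$$\|\nabla q\|^2=\langle\nabla q,\nabla g\rangle+\langle\Delta q,g-q\rangle$$
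then gives $\|\nabla q\|\le C\|\nabla g\|$. Using (10), with norms taken on this cluster, we obtain
$$\|\tilde f-q\|^2+\|f-q\|_\nu^2\le C\mathcal K(\tilde f,t)\le Ct^{-k}\mathcal E'(f).$$
So both $\mathcal E_t(\tilde f-q)$ and $\mathcal E'(f-q)$ are at most $C\mathcal E'(f)$.

Finally, $\mathcal E_t(q)$ and $\mathcal E'(q)$ are squared Hilbert–Schmidt norms of the same map $V_t\to V_{2t}/V_t$, $e\mapsto qe$, computed in equivalent norms. They are therefore comparable. The triangle inequality gives $\mathcal E_t(\tilde f)\le C\mathcal E'(f)$. ∎

The proof of Lemma 7 uses the following estimate.

**Lemma 8.** *There is a positive Lipschitz function $\rho$ on $X$ such that $\|\rho_t-t^k\rho\|_\infty\le Ct^{k-\epsilon}$ for all $t\ge1$.*

**Proof of Lemma 7**

By (6), $K_t(x,y)\ge ct^k$ for $|x-y|\le c/t$. So (9) gives $\mathcal E_t(f)\ge ct^k\mathcal K(f,t)$, which handles the frequencies $\lambda>t$. It also shows that $\mathcal E_t(f_{>t})\le Ct^k\|f_{>t}\|^2\le C\mathcal E_t(f)$. By the triangle inequality, we may assume that $f$ has only frequencies $\lambda\le t$.

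Define
$$\hat g_\lambda=\frac{\hat f_\lambda}{L+\lambda},\qquad S=\int\nabla g\cdot\nabla f=\sum_\lambda\frac{\lambda^2}{L+\lambda}\hat f_\lambda^2,\qquad \xi=\frac{\nabla g}{\rho}.$$
We must show that $\mathcal E_t(f)\ge ct^{k-1}S$.

*An uncertainty inequality.* The operator $\mathcal D=2\xi\cdot\nabla+\operatorname{div}\xi$ is antisymmetric. Let $P_t$ be the projector onto $V_t$, and let $e$ run over an orthonormal basis of $V_t$. Then
$$\sum_e\langle fe,\mathcal De\rangle=\int f\operatorname{div}(\rho_t\xi)=-\int\rho_t\,\xi\cdot\nabla f.$$
The components in $V_t$ contribute zero to the sum, because $P_tfP_t$ is symmetric and $P_t\mathcal DP_t$ is antisymmetric. By Cauchy–Schwarz,
$$\Big|\int\rho_t\,\xi\cdot\nabla f\Big|^2\le\mathcal E_t(f)\,\|(I-P_t)\mathcal DP_t\|_{\rm HS}^2.\tag{11}$$
We have $\|\nabla g\|^2\le S/L$ and $\|\nabla f\|^2\le2tS$. Lemma 8 therefore gives
$$\int\rho_t\,\xi\cdot\nabla f\ge t^k\big(S-Ct^{-\epsilon/2}S\big)\ge t^kS/2.$$
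It remains to bound the last factor in (11) by $Ct^{k+1}S$.

*The Hilbert–Schmidt bound.* The term $\operatorname{div}\xi$ contributes at most $Ct^k\|\Delta g\|^2\le Ct^{k+1}S$. Write $\xi\cdot\nabla=\sum_ah_aA_a$ with $h_a=\nabla_ag/(J^2\rho)$.

Both $A_a$ and $A_a^*$ raise degrees by at most $d$. So $A_a$ maps $V_t\ominus V_{t-\ell}$ into $V_{t+d}\ominus V_{t-\ell-d}$, with norm at most $Ct$. For an orthonormal family in $V_t\ominus V_{t-\ell}$ with $L\le\ell\le2t$, Lemma 8 yields
$$\sum_e|A_ae(x)|^2\le Ct^2(\rho_{t+d}-\rho_{t-\ell-d})(x)\le C\ell\,t^{k+1}.\tag{12}$$

Split $V_t$ into $V_t\ominus V_{t-2L}$ and the shells $V_{t-2\ell}\ominus V_{t-4\ell}$, for $\ell=L,2L,4L,\dots$ with $\ell\le t/2$. For $e$ in the shell indexed by $\ell$, we have $V_\ell\cdot A_ae\subset V_t$. On that shell we may therefore subtract any element of $V_\ell$ from $h_a$. By (12),
$$\|(I-P_t)h_aA_aP_t\|_{\rm HS}^2\le Ct^{k+1}\Big(L\|h_a\|^2+\sum_\ell\ell\operatorname{dist}(h_a,V_\ell)^2\Big).$$

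Split $g$ at frequency $\ell$. Since $1/(J^2\rho)$ is Lipschitz, (9) and elliptic regularity give
$$\operatorname{dist}(h_a,V_\ell)^2\le C\sum_\lambda\lambda^2\min(1,\lambda^2/\ell^2)\,\hat g_\lambda^2.$$
Also $\sum_\ell\ell\min(1,\lambda^2/\ell^2)\le C\lambda$. The bracket above is thus at most $C\sum_\lambda\lambda^2(L+\lambda)\hat g_\lambda^2=CS$. ∎

**Proof of Lemma 8**

Let $\mathcal G$ be the convex hull of $\{q/j: j\ge1,\ q\in V_j,\ \|q\|_\infty\le1\}$. Define
$$\Omega_x=\overline{\{\nabla\varphi(x):\varphi\in\mathcal G\}},\qquad b(x,v)=\max_{\zeta\in\Omega_x}\zeta\cdot v,\qquad \rho(x)=(2\pi)^{-k}|\Omega_x|.$$
By (6) and by testing with linear functions, $\Omega_x$ is a symmetric convex body in $T_xX$ that lies between balls of radii $c$ and $C$. It suffices to treat large $t$.

*Step 1: waves.* Fix $\varphi\in\mathcal G$ and $0<\theta<1$. Then $e^{it\theta\varphi}$ is within $o(1)$, in $C^1(X)$, of a complex polynomial of degree at most $t$. Indeed, the Chebyshev series of $u\mapsto e^{izu}$ on $[-1,1]$, truncated at degree $z/\theta$, has $C^1$ error exponentially small in $z$. Apply this to each term of the convex combination $\varphi$, and multiply the results.

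Taking imaginary parts after a phase shift gives, for any $y\in X$, polynomials $q_t\in V_t$ with $\|q_t\|_\infty\le1+o(1)$ and $\nabla q_t(y)/t\to\theta\nabla\varphi(y)$.

*Step 2: flows.* Let $\xi$ be a tangent polynomial vector field of degree at most $R$, where $R\ge1$. Put $A=\xi\cdot\nabla$ and $\beta=\sup_xb(x,\xi(x))$. For $q\in V_t$, the definition of $b$ gives
$$\|A^jq\|_\infty\le\beta^j\,t(t+R)\cdots(t+(j-1)R)\,\|q\|_\infty.$$
If $\beta R|\tau|\le\frac12$, it follows that
$$\sum_j\frac{|\tau|^j}{j!}\|A^jq\|_\infty\le(1-\beta R|\tau|)^{-t/R}\|q\|_\infty\le e^{t\beta|\tau|(1+\beta R|\tau|)}\|q\|_\infty.\tag{13}$$

Suppose $|x-y|\le r$, with $r$ small and $tr\ge1$. By the inverse function theorem, some field $\Xi v$ with $|v|\le Cr$ has a time-one map $\Phi$ that sends $x$ to $y$. This map is within $Cr$ of the identity in $C^1$.

By (13) with $\tau=e$, the $j$th term of $q\circ\Phi=\sum_jA^jq/j!$ is bounded by $e^{C_1tr-j}\|q\|_\infty$. Truncate at $j=\lceil(C_1+1)tr\rceil$ and use (6) on the tail. This gives a polynomial $q'$ with
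$$q'\in V_{t(1+Cr)},\qquad \|q\circ\Phi-q'\|_{C^1}\le Cte^{-tr}\|q\|_\infty.\tag{14}$$

Apply (14) to the polynomials $q_t$ of Step 1. Letting $t\to\infty$ and then $\theta\to1$ gives $d\Phi_x^T\,\Omega_y\subset(1+Cr)\Omega_x$. The roles of $x$ and $y$ can be exchanged. Hence $\rho$ is Lipschitz, and $|b(x,v)-b(y,v)|\le C|x-y||v|$.

*Step 3: the upper bound.* Fix $x$, and identify $T_xX$ with $\mathbb R^k$ through an orthonormal basis $U$. Let $\psi$ be the local inverse of $y\mapsto U^T(y-x)$. It extends holomorphically to a complex ball, with radius and bounds uniform in $x$. Let $q\in V_t$ have $\|q\|=1$, and put $F=q\circ\psi$, $r=t^{-3/4}$ and $R=\lceil t^{1/2}\rceil$.

For a unit vector $v\in\mathbb R^k$, consider the tangent field
$$\xi(y)=\Big(1-\frac{|y-x|^2}{R_0^2}\Big)^{R}J(x)^{-k}\,\Xi(y)\,U\operatorname{adj}\big(U^T\Xi(y)U\big)v.$$
It has degree $O(R)$, and $\xi(x)=Uv$. By Step 2, $\beta\le b(x,Uv)+CR^{-1/2}$. In the chart, it equals $\omega(z)\partial_v$ for a holomorphic scalar $\omega$, with $\omega=1+O(r)$ on the complex ball $|z|\le5r$.

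Fix a real $z$ with $|z|\le r$. The function $\tau(w)=\int_0^wdw'/\omega(z+w'v)$ is univalent on $|w|<4r$, and its image contains the disc $|\tau|<2r$. As a function of $\tau$, $F(z+wv)$ has Taylor coefficients $A^jq(\psi(z))/j!$. Also $|\tau(iu)|\le|u|(1+Cr)$. Since $trR^{-1/2}$ and $tRr^2$ are bounded, (13) gives
$$|F(z+iuv)|\le Ct^{k/2}e^{t|u|\,b(x,Uv)}\qquad(u\in[-r,r]).\tag{15}$$

Let $h=t^{-4/5}$. Put $H(z)=F(z)e^{-z\cdot z/h^2}$ on the real ball $|z|\le r$, and $H=0$ outside it. Then $\|H\|_{L^2(\mathbb R^k)}\le1$, because orthogonal projection does not increase volume.

Let $\Omega'=t\Omega_x+B(0,t^{9/10})$. If $\zeta\notin\Omega'$, there is a unit vector $v$ with $\zeta\cdot v\ge t\,b(x,Uv)+t^{9/10}$. In the integral $\hat H(\zeta)=\int H(z)e^{-i\zeta\cdot z}dz$, shift each chord parallel to $v$ by $-ihv$. We have $ht^{9/10}=r^2/h^2=t^{1/10}$. So (15), applied on the shifted chord and its two end segments, gives
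$$|\hat H(\zeta)|\le Ct^{k/2}e^{-t^{1/10}}\qquad(\zeta\notin\Omega').$$

By (6), convolving $H$ with a Gaussian of width $t^{-k-2}$ changes $H(0)$ by $o(1)$. Fourier inversion for this convolution, Cauchy–Schwarz and Plancherel's theorem give
$$|q(x)|\le(2\pi)^{-k}\int_{\Omega'}|\hat H|+o(1)\le(2\pi)^{-k/2}|\Omega'|^{1/2}+o(1).$$
Therefore, uniformly in $x$,
$$t^{-k}\rho_t(x)\le\rho(x)+Ct^{-1/10}.\tag{16}$$

*Step 4: the lower bound.* Fix $x$, $0<\theta<1$ and $\varphi_1,\dots,\varphi_l\in\mathcal G$. Use Step 1 to approximate $l^{-1}\sum_je^{it\theta(\varphi_j-\varphi_j(x))}$ by a polynomial, and multiply it by $u_{(1-\theta)t}(\cdot-x)$. The product $q$ has degree at most $(2-\theta)t$, and $q(x)\to1$. Rescaling by $t$ around $x$ and using (7), we get
$$\limsup_{t\to\infty} t^k\|q\|^2\le\int_{T_xX}\Big|\frac1l\sum_je^{i\theta\nabla\varphi_j(x)\cdot z}\Big|^2w_\theta(z)\,dz,$$
where $0\le w_\theta\le1$ is integrable and does not depend on the $\varphi_j$.

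Let the points $\nabla\varphi_j(x)$ equidistribute in $\Omega_x$. By dominated convergence and Plancherel's theorem, the right side tends to a limit that is at most $1/(\theta^k\rho(x))$. Letting $\theta\to1$ gives $\liminf_t t^{-k}\rho_t(x)\ge\rho(x)$.

The Hilbert polynomial gives $\int\rho_t=\dim V_t=a_0t^k+O(t^{k-1})$. Fatou's lemma then gives $\int\rho\le a_0$. So the function $\rho+Ct^{-1/10}-t^{-k}\rho_t$, which is nonnegative by (16), has integral at most $C't^{-1/10}$.

Now take $r=t^{-\epsilon}$, so that $t^{-1/10}r^{-k}=r$. Every ball $B(x,r)$ contains a point $y\in X$ with $t^{-k}\rho_t(y)\ge\rho(y)-Cr$. Apply (14) to a unit-norm polynomial that attains $\rho_t(y)$. The resulting polynomial has norm at most $1+Cr$, so
$$\rho_{t(1+Cr)}(x)\ge t^k(\rho(x)-Cr).$$
Since $\rho_t$ increases with $t$, relabeling the degree gives $t^{-k}\rho_t\ge\rho-Ct^{-\epsilon}$. Together with (16), this proves the lemma. ∎
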